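# Global Convergence of Gradient Descent on Deep Nonlinear Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent is known to learn a graph neural network (GNN) with one round of message passing or with linear activations. We prove that it also learns deep nonlinear GNNs. We consider networks of any depth $L$ and width $r$, with orthogonal hidden weights, an odd activation such as tanh, sum pooling and a linear head. The graph is directed, locally tree-like and regular, with degree at least polynomial in $r$ and $L$. Given polynomially many graph-level labels from an unknown network of the same size, the squared loss has no spurious local minima and all its saddles are strict. End-to-end gradient descent from a random start almost surely recovers every layer, and a perturbed variant does so in time polynomial in the size of the graph. The proof shows that sum pooling turns the end-to-end loss into a weighted sum of losses on the hidden layers. In contrast, sharing the weights across rounds generically creates at least $2^r r!-2$ spurious local minima.

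## 1 Introduction

A GNN alternates between aggregating embeddings over neighborhoods and applying a learned nonlinear map. All rounds are trained together by gradient descent, often from a single pooled label per graph. Little is known about when this finds the hidden layers that generated the labels.

Awasthi, Das and Gollapudi [2021] studied the question for a student of the same size as the unknown teacher. They treated one-round ReLU GNNs and deep linear GNNs. Their main open problem was to handle depth and nonlinearity together, specifically for multi-round ReLU networks. The comparison with feed-forward networks is discouraging. There, one hidden layer already produces spurious local minima [Safran and Shamir, 2018], and two make learning cryptographically hard in the worst case [Chen et al., 2022].

We show that message passing can remove this difficulty. On tree-like regular directed graphs of large degree, the loss of a deep GNN with orthogonal weights and an odd activation has no spurious local minima. Gradient descent recovers all of its layers from random initialization. We use no over-parameterization, layerwise training or intermediate labels. The activation may be far from linear, and the features need not be Gaussian.

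The reason is an exact identity. The pooled loss is a sum of $L+1$ terms, where the $k$-th compares the student and the teacher after round $k$ and has weight of order $(c^2d)^{-k}$. Here $d$ is the degree and $c$ depends on the activation. Thus the graph supplies a form of deep supervision. At every point of parameter space, some layer sees essentially a one-layer problem, and that problem has no spurious local minima.

Our networks differ from those of Awasthi et al. The results do not cover ReLU, unconstrained hidden weights, or messages sent both ways along an edge. Our student also has a separate matrix for each round, and we prove that the absence of spurious minima depends on this.

Section 2 defines the model. Section 3 presents the convergence theorem, Section 4 treats shared weights, and Section 5 lists open problems. Appendix A surveys further work, and Appendices B and C contain the remaining proofs.

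## 2 Preliminaries

**Graphs.** Let $G$ be a directed graph on $n$ nodes in which every in-degree and out-degree is $d$. Let $N(i)$ be the in-neighbors of $i$, counted with multiplicity. Let $N^k(i)$ be the set of starting points of directed walks of length $k$ that end at $i$.

A node is *tree-like* if, ignoring directions, the nodes within distance $3L$ of it induce a tree. If such a node exists then $n\ge d^{3L}$. Every node is tree-like in an Eulerian orientation of a $2d$-regular graph of girth above $6L+1$. In the union of $d$ random permutations, the expected fraction of nodes that are not tree-like is at most $d^{O(L)}/n$.

**Networks.** The features $x_1,\dots,x_n\in\mathbb R^r$ are i.i.d. and symmetric about the origin. They have identity covariance, and each coordinate $X$ satisfies $\mathbb E e^{X^2/4}\le 2$. Gaussian and Rademacher features are examples. Given $W=(W_1,\dots,W_L)\in \mathrm O(r)^L$ and $V\in\mathbb R^{r\times r}$, the network computes

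$$x_i^{(0)}=x_i,\qquad x_i^{(k)}=\sigma\Big(W_k\,\frac1{\sqrt d}\sum_{j\in N(i)}x_j^{(k-1)}\Big),\qquad \hat y=V\sum_{i=1}^n x_i^{(L)}. \tag{1}$$

The activation $\sigma$ acts coordinatewise. It is odd, real-analytic and bounded, and each of its derivatives is bounded. For $g\sim N(0,1)$ we assume

$$\mathbb E\,\sigma(g)^2=1,\qquad c:=\mathbb E\,\sigma'(g)>0,\qquad |\mathbb E\, g\,\sigma(g)\sigma'(g)|\le 1. \tag{2}$$

The last condition holds whenever $\sigma$ is increasing and concave on $[0,\infty)$. So a suitable multiple of $\tanh(\beta t)$ qualifies for every $\beta>0$.

Labels $y$ come from a teacher (1) with arbitrary orthogonal matrices $V^*,W_1^*,\dots,W_L^*$. A star marks a quantity evaluated at the teacher. Let $\mathcal P$ be the group of signed permutation matrices. For $P_1,\dots,P_L\in\mathcal P$ and $P_0=I$, the parameters $W_k=P_kW_k^*P_{k-1}^\top$ and $V=V^*P_L^\top$ only relabel the teacher's channels. We write $\mathcal T$ for the finite set of these relabelings.

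**Definition 1** ([Daniely et al., 2016]). *The dual activation is $\hat\sigma(t)=\mathbb E\,\sigma(X)\sigma(Y)$, where $X,Y$ are standard jointly Gaussian variables with correlation $t$.*

The Taylor coefficients of $\hat\sigma$ are the squared Hermite coefficients of $\sigma$. Since $\sigma$ is odd and not linear, we have $c<1$ and

$$t\,\hat\sigma(t)=c^2t^2+\psi(t),\qquad \psi(t)=\sum_{m=4,6,\dots}b_mt^m,\qquad b_m\ge0,\quad \psi(1)=1-c^2. \tag{3}$$

The series can be differentiated termwise on $[-1,1]$ any number of times.

**Notation.** We give $\mathrm O(r)$ the Frobenius metric, whose geodesics are $s\mapsto e^{sK}W$ with $K$ skew-symmetric. Distances, gradients and Hessians in the weights are Riemannian. We write $\partial_j$ for differentiation along $KW_j$, for an arbitrary skew-symmetric $K$ with $\|K\|_F=1$. For a list $J$ of layer indices, $\partial_J$ is the corresponding iterated derivative.

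The symbol $C'$ denotes a constant that depends only on $\sigma$ and may change between uses. We write $O^*(a)$ for a quantity of norm at most $(rL)^{C'}a$. The constant $C$ in Theorem 1 is chosen last, so $O^*(d^{-1/2})$ is smaller than each fixed power of $1/(rL)$ with which we compare it.

## 3 Deep GNNs with untied weights

Given $M$ independent labeled examples on $G$, we minimize

$$\widehat F(V,W)=\frac1{2MnD^L}\sum_{s=1}^M\|\hat y^{(s)}-y^{(s)}\|^2,\qquad D:=c^2d. \tag{4}$$

Gradient descent updates all layers at once, with a single step size:

$$V\leftarrow V-\eta\,\frac{\partial\widehat F}{\partial V},\qquad W_k\leftarrow \exp\Big(-\eta\,\mathrm{skew}\Big(\frac{\partial\widehat F}{\partial W_k}W_k^\top\Big)\Big)W_k, \tag{5}$$

where $\mathrm{skew}(B)=(B-B^\top)/2$. At initialization the matrices are independent, each $W_k$ is Haar distributed, and $V$ is uniform in the unit Frobenius ball.

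For a running time bound we also consider a *perturbed* variant. It applies the perturbed Riemannian gradient descent of Criscitiello and Boumal [2019] to $\overline F(W)=\min_V\widehat F(V,W)$. It then continues with ordinary gradient steps on $\overline F$ from the best iterate.

**Theorem 1.** *There is a constant $C$, depending only on $\sigma$, with the following property. Let $L\ge1$, $r\ge2$ and $d\ge(rL)^C$. Suppose that all but a $d^{-CL}$ fraction of the nodes of $G$ are tree-like, and let $\delta\in(0,1)$ and $M\ge n^C/\delta^2$. For every teacher, the following hold with probability at least $1-\delta$ over the examples.*

1. *The global minima of $\widehat F$ are exactly the points of $\mathcal T$. At every other critical point the Hessian has a negative eigenvalue.*
2. *For every $\eta\in(0,d^{-CL}]$, the iterates (5) converge almost surely to a point of $\mathcal T$. From some iteration on, their distance to that point shrinks by a factor of at most $1-\eta d^{-CL}$ per step.*
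3. *For $\epsilon\in(0,1)$ and any starting point, the perturbed variant reaches $\widehat F\le\epsilon$ within $d^{CL}\big(\log^4(2/\delta)+\log(1/\epsilon)\big)$ gradient evaluations, with probability at least $1-\delta$.*

Since $n\ge d^{3L}$, the sample size and the running time in part 3 are polynomial in $n$, with exponents independent of the depth. Part 2 does not bound the time that unperturbed descent spends near saddles.

The theorem gives exact recovery, which here is much stronger than small loss. A linear function of the features explains all but an $O^*(1/d)$ fraction of the label variance, but it does not determine any hidden layer. Gradient descent extracts the layers from the remainder. The limit reproduces the teacher's embeddings up to relabeling, at every round and on every graph.

Earlier recovery guarantees for nonlinear GNNs concern one round [Zhang et al., 2020, Li et al., 2021, Awasthi et al., 2021]. Convergence results for deep GNNs assume linear activations [Awasthi et al., 2021, Xu et al., 2021, Patel et al., 2025] or a width that grows with the amount of training data [Cong et al., 2021]. We know of no earlier global recovery theorem for end-to-end training of a deep nonlinear GNN.

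The rest of this section states the lemmas and derives the theorem. The lemmas assume the hypotheses of Theorem 1 and are proved in Appendix B.

### 3.1 An expression for the loss

Fix a tree-like node $v$ and a node $u\in N^{L-k}(v)$. Put $h_k=x_u^{(k)}$ and $a_k=d^{-1/2}\sum_{j\in N(u)}x_j^{(k-1)}$, and let $\zeta_k$ be $a_k$ with one summand deleted. The summands are i.i.d., and the laws do not depend on the choice of $v$ or $u$. The vectors $a_k$ and $\zeta_k$ involve only $W_1,\dots,W_{k-1}$.

Starting from $\Theta_L(x)=x$, define for $k=L,\dots,1$

$$R_k(z)=\mathbb E\,\Theta_k\big(\sigma(W_k(z+\zeta_k))\big),\qquad T_k=\nabla R_k(0),\qquad \Theta_{k-1}(x)=\sqrt d\;T_k^{-1}R_k(x/\sqrt d). \tag{6}$$

Lemma 3 shows that $T_k$ is invertible. The function $\Theta_k$ is the mean response of the last round to one embedding at round $k$, normalized to have Jacobian $I$ at the origin. Set

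$$S_k=cT_k^{-1},\qquad A=V(S_1\cdots S_L)^{-1},\qquad \chi_k=S_1\cdots S_k\,\Theta_k(h_k),\qquad \rho_k=A\chi_k-A^*\chi_k^*. \tag{7}$$

The map $(V,W)\mapsto\theta=(A,W)$ is a diffeomorphism. Unless stated otherwise, derivatives and distances refer to the coordinates $\theta$. We treat $A$ as layer $0$, so $\partial_0$ is a derivative in $A$ along a unit direction.

**Lemma 1.** *Let $\xi_v=Vx_v^{(L)}-V^*x_v^{*(L)}$. For every tree-like node $v$,*

$$\frac1{2D^L}\sum_{v'=1}^n\mathbb E\langle\xi_v,\xi_{v'}\rangle=F(\theta):=\frac12\sum_{k=0}^L\gamma_kD^{-k}\,\|\rho_k\|_{L^2}^2, \tag{8}$$

*where $\gamma_L=1$ and $\gamma_k=1-1/d$ for $k<L$. Relabeling the teacher changes neither $A^*$ nor $F$.*

In particular, $\mathbb E\widehat F=F$ exactly when every node is tree-like.

### 3.2 Bounding the influence of one layer on another

We first need that the aggregated messages are nearly standard Gaussian at every depth.

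**Lemma 2.** *Let $f:\mathbb R^r\to\mathbb R$ have derivatives of order at most three bounded by $B(1+\|z\|)^2$, and let $g\sim N(0,I_r)$. For all $W$ and $k$, both $\mathbb Ef(a_k)$ and $\mathbb Ef(\zeta_k)$ equal $\mathbb Ef(g)+O^*(Bd^{-1/2})$.*

Every term of (8) depends on every layer, and the early terms have much larger weights. So we must show that a late layer barely affects an early term. For a list $J$ of at most three indices and a parameter $\lambda\ge2$, define

$$w_k(J)=\lambda^{\sum_{j\in J}(k-j)_+}\Big(\frac{\lambda^4}d\Big)^{(\max J-k)_+},\qquad w_k(\emptyset)=1. \tag{9}$$

If $d\ge\lambda^5$, then

$$w_k(J)\,w_k(J')\le w_k(J\cup J'),\qquad \lambda\le \frac{w_{k+1}(J)}{w_k(J)}\le \frac d\lambda\quad(J\ne\emptyset), \tag{10}$$

where $J\cup J'$ is the concatenation.

**Lemma 3.** *There is $\lambda=r^{C'}$ such that the following hold for all $W$ and $k$.*

*(a) The matrix $T_k$ is invertible, $S_k-W_k^\top=O^*(d^{-1/2})$, and $\Theta_k(h_k)-h_k=O^*(1/d)$ in $L^2$. These two bounds persist after one or two derivatives in $W_\ell$, for any $\ell\ge k$.*

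*(b) For $|J|\le3$, both $\|\partial_JS_k\|$ and $\|\partial_J\chi_k\|_{L^2}$ are $O^*(w_k(J))$.*

Let $\mathcal B=\{\theta:\|A-A^*\|_F\le1\}$, which places no restriction on $W$. Lemma 3 gives

$$\|\partial_J\rho_k\|_{L^2}=O^*(w_k(J))\quad\text{on }\mathcal B,\text{ for }|J|\le 3, \tag{11}$$

where $J$ may include the index $0$. Since $w_k(J)\le\lambda^{3k}$, the derivatives of $F$ of order at most three are $O^*(1)$ on $\mathcal B$.

### 3.3 Analyzing a single layer

When the earlier layers are correct, term $\ell$ of (8) is governed by one explicit function on $\mathrm O(r)$:

$$\Phi(O)=r-\sum_{i,j}O_{ij}\,\hat\sigma(O_{ij})=r\psi(1)-\sum_{i,j}\psi(O_{ij}). \tag{12}$$

**Lemma 4.** *Let $\ell\ge1$, $A=A^*$, and $W_k=W_k^*$ for $k<\ell$. Then $\frac12\|\rho_\ell\|_{L^2}^2-\Phi(W_\ell W_\ell^{*\top})$ and its first two derivatives in $W_\ell$ are $O^*(d^{-1/2})$.*

**Lemma 5.** *There is $\kappa=r^{-C'}$ with the following property. For $O\in\mathrm O(r)$ and $\Delta=\mathrm{dist}(O,\mathcal P)$, we have $\Phi(O)\ge\kappa\Delta^2$. Moreover, either $\|\nabla\Phi(O)\|\ge\kappa\Delta$ or $\lambda_{\min}(\nabla^2\Phi(O))\le-\kappa$.*

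For $\psi(t)=t^4$, minimizing $\Phi$ is the $\ell^4$ maximization problem of Zhai et al. [2020]. Jin [2026] proved that its only local optima are the signed permutations, by testing the Hessian at an extremal entry. Lemma 5 uses the same kind of test. It is a quantitative version of that result for all series (3).

### 3.4 Establishing the strict saddle property

The next lemma is the main step. Its proof selects the layer whose error is largest after discounting layer $k$ by $d^{-k/2}$. The earlier layers are then nearly correct, and the later terms of (8) have little weight. Lemmas 4 and 5 therefore apply to the selected layer. Put $\mu=d^{-L-1}$ and $\tau=\mu^6$.

**Lemma 6.** *For every $\theta\in\mathcal B$ we have $F(\theta)\ge\mu\,\mathrm{dist}(\theta,\mathcal T)^2$. Moreover, either $\|\nabla F(\theta)\|\ge\mu\,\mathrm{dist}(\theta,\mathcal T)$, or $\partial_\ell^2F(\theta)\le-\mu$ along some unit direction in a single layer $\ell\ge1$.*

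**Lemma 7.** *With probability at least $1-\delta$, the function $\widehat F-F$ and its derivatives of order at most three have norm at most $\tau$ throughout $\mathcal B$.*

### 3.5 Putting everything together

*Proof of Theorem 1.* We work on the event of Lemma 7.

**The head.** The loss is quadratic in $A$. By Lemma 3, $\chi_0=h_0+O^*(1/d)$ in $L^2$, and the terms $k\ge1$ of (8) have total weight $O(1/d)$. So the Hessian of $\widehat F$ in $A$ is at least $\frac12I$, and $\nabla_A\widehat F(A^*,W)=O^*(1/d)$. The unique minimizer in $A$ therefore satisfies

$$\widehat A(W)=A^*+O^*(1/d). \tag{13}$$

In particular, all critical points lie in $\mathcal B$. By polarization, the coefficients of this quadratic have $O^*(1)$ derivatives in $W$ up to order three. Hence so does its minimum value $\overline F$.

**Near the teacher.** At a point of $\mathcal T$ the Hessian of $F$ is positive semidefinite. So the first alternative of Lemma 6 holds in a neighborhood, which forces this Hessian to be at least $\mu I$. By Lemma 7 and the bound on third derivatives, $\nabla^2\widehat F\succeq\frac\mu2I$ within distance $\mu^2$ of $\mathcal T$. Both $\widehat F$ and $\nabla\widehat F$ vanish on $\mathcal T$. Strong convexity along geodesics gives

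$$\frac\mu4\,\mathrm{dist}(\theta,\mathcal T)^2\le\widehat F(\theta)\le\frac1\mu\|\nabla\widehat F(\theta)\|^2\qquad\text{if }\mathrm{dist}(\theta,\mathcal T)\le\mu^2. \tag{14}$$

By Lemmas 6 and 7, a point $\theta\in\mathcal B$ is within distance $\mu^2$ of $\mathcal T$ in each of two cases.

- (i) $\widehat F(\theta)\le\tau$. Then $\mathrm{dist}(\theta,\mathcal T)^2\le2\tau/\mu$.
- (ii) $\|\nabla\widehat F(\theta)\|\le\tau$, and $\partial_\ell^2\widehat F(\theta)\ge-\mu/2$ along all unit directions in each layer $\ell\ge1$. Then $\mathrm{dist}(\theta,\mathcal T)\le2\tau/\mu$.

**Part 1.** Being a critical point with positive semidefinite Hessian does not depend on the coordinates. Such a point satisfies (ii), so it lies in $\mathcal T$ by (14).

**Part 2.** Here we use the coordinates $(V,W)$. By Lemma 3(b), on any set where $\|V\|=O^*(1)$, the change of coordinates and its inverse have derivatives of order at most three bounded by $d^{C'L}$.

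All possible initial points lie in a sublevel set $\mathcal X=\{\widehat F<B\}$ with $B=O^*(1)$. Strong convexity in $A$ gives $\|V\|=O^*(1)$ on $\mathcal X$. So the gradient and Hessian of $\widehat F$ are at most $d^{C'L}$ within distance one of $\mathcal X$. For $\eta\le d^{-CL}$, the update (5) therefore decreases $\widehat F$ by at least $\frac\eta2\|\nabla\widehat F\|^2$. It maps $\mathcal X$ into itself and has invertible differential there.

The function $\widehat F$ is real-analytic in $(V,W)$. For an analytic function, a bounded sequence of gradient steps with this decrease converges to a single critical point. This follows from the Łojasiewicz inequality [Absil et al., 2005], and the argument is local, so it applies in analytic charts.

We also use the following theorem of Lee et al. [2019]. For a $C^1$ self-map of a manifold with everywhere invertible differential, the starting points that converge to a fixed point with an eigenvalue of modulus above one form a null set. At a critical point, the differential of (5) is $I-\eta\nabla^2\widehat F$. By part 1, the limit therefore lies in $\mathcal T$ almost surely. The Hessian there is at least $d^{-C'L}I$ in these coordinates, which gives the stated rate.

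**Part 3.** We use Theorem 3.4 of Criscitiello and Boumal [2019]. It applies to a function bounded below whose pullbacks to unit tangent balls have Lipschitz gradient and $\varrho$-Lipschitz Hessian. For small $\tau$, with probability $1-\delta$, their method visits a point with gradient norm at most $\tau$ and Hessian at least $-\sqrt{\varrho\tau}\,I$. The cost is $\tau^{-2}\log^4(1/(\tau\delta))$ times a polynomial in the dimension, the Lipschitz constants and the initial gap.

For $\overline F$, with the lower bound $-1$, these quantities are $O^*(1)$ and $\sqrt{\varrho\tau}\le\mu/2$. Let $W$ be the visited point. The function $\widehat F(\widehat A(W),\cdot)$ dominates $\overline F$ and equals it at $W$. So $(\widehat A(W),W)$ satisfies (ii), and (14) gives $\overline F(W)\le\tau^2/\mu\le\tau$. The best iterate therefore has loss at most $\tau$.

By (i) and (14), $\|\nabla\overline F\|^2\ge\mu\overline F$ wherever $\overline F\le\tau$. Each further gradient step of size $1/d$ thus multiplies the loss by at most $1-\mu/(2d)$. This gives the claimed count. ∎

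## 4 Deep GNNs with shared weights

The deep networks of Awasthi et al. [2021] use the same weights in every round. Theorem 1 covers such teachers, provided the student's weights are untied. The next result shows what happens when the student shares its weights too.

**Theorem 2.** *In the setting of Theorem 1, let $L\ge2$, $r\ge3$ and $W_1^*=\dots=W_L^*=U^*$. For Haar-almost every $U^*$, with probability at least $1-\delta$, the function $(V,U)\mapsto\widehat F(V,U,\dots,U)$ has at least $2^rr!-2$ local minima with positive loss.*

The term $k=1$ of (8) determines the first layer only up to a signed permutation. An untied student undoes this permutation in its second layer. A student with shared weights cannot, and the later terms are too small to move it to another permutation. The proof is in Appendix C.

## 5 Conclusions

On tree-like graphs of large degree, a pooled label supervises every round of a GNN, and this is enough for end-to-end gradient descent to recover a deep nonlinear teacher. Several questions remain.

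ReLU needs a new argument, because we use oddness both for the decay in Lemma 3 and for the even powers in Lemma 5. When messages travel both ways along edges, the summands of $a_k$ become dependent and Lemma 1 no longer applies. Without orthogonality, the one-layer problem is no longer $\Phi$, and we do not know its landscape. It is also open whether unperturbed gradient descent converges in polynomial time.

## A Related Work

**Learning deep hierarchies.** Ren et al. [2026] and Daniely [2026] learn deep hierarchical targets by training one layer at a time. Allen-Zhu and Li [2020] train all layers together, for targets whose successive layers are assumed to contribute with rapidly decreasing coefficients. The weights in (8) play a similar role, but here the graph produces them. Bruna [2026] analyzes stochastic gradient descent for a deep model with one direction per layer, conditioned on a favorable initialization. Lee et al. [2015] introduced deep supervision as explicit auxiliary losses.

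**Other results on GNNs.** Chen et al. [2019] study the landscape of simplified linear GNNs. Kiani et al. [2024] prove statistical query lower bounds for other classes of GNNs.

**Techniques.** Lemma 2 combines Lindeberg's replacement method with the covariance recursion used to study signal propagation in wide networks [Poole et al., 2016]. In our setting the averaging is over neighbors, so the width can be as small as two.

## B Proofs from Section 3

Every embedding, and each of its derivatives in the weights, is an odd function of the features. It is therefore symmetric and centered. We repeatedly use the Marcinkiewicz–Zygmund inequality: for $p\ge2$ and at most $d$ independent centered vectors $Y_j$,

$$\Big\|d^{-1/2}\sum_jY_j\Big\|_{L^p}\le C_p\max_j\|Y_j\|_{L^p}. \tag{15}$$

In particular, $a_k$ and $\zeta_k$ have $L^p$ norm $O(\sqrt r)$ for each fixed $p$. All integrands below and their derivatives grow at most polynomially in the features, so we may differentiate under expectations. The proofs of Lemmas 2 and 3 do not use Lemma 1.

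### B.1 Proof of Lemma 1

Let $s=L-k$ and $u\in N^s(v)$. Along the path from $u$ to $v$, the messages that enter from the side depend on disjoint sets of features. They are independent of each other and of the features in $N^k(u)$. Integrating them out one at a time with (6) gives

$$\mathbb E\big[x_v^{(L)}\,\big|\,(x_w)_{w\in N^k(u)}\big]=d^{-s/2}\,T_L\cdots T_{k+1}\,\Theta_k(x_u^{(k)}). \tag{16}$$

By (7), the corresponding conditional mean of $\xi_v$ is $(c/\sqrt d)^s\rho_k$.

The term $v'=v$ contributes $\|\rho_L\|_{L^2}^2$ to the sum. If $N^L(v)$ and $N^L(v')$ are disjoint, the contribution is zero.

Now let $v'\ne v$ and $w\in N^L(v)\cap N^L(v')$. All walks involved lie in the tree around $v$. The paths from $w$ to $v$ and to $v'$ separate at a node $u$ that has the same distance $s\ge1$ from both. This node is the midpoint of the tree path from $v$ to $v'$, so it does not depend on $w$. Hence $N^L(v)\cap N^L(v')=N^{k}(u)$ with $k=L-s$.

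Given the features in this set, $\xi_v$ and $\xi_{v'}$ are independent, and (16) applies to both. The pair therefore contributes $(c^2/d)^s\|\rho_k\|_{L^2}^2$. There are $d^s$ choices of $u$, and then $(d-1)d^{s-1}$ choices of $v'$. Their total contribution is $(1-1/d)D^{s}\|\rho_k\|_{L^2}^2$, which proves (8).

The left side of (8) depends on the teacher only through the functions $V^*x_v^{*(L)}$. The same holds for $A^*$, as one sees by differentiating (16) at the origin for $k=0$. Relabeling preserves these functions. ∎

### B.2 Proof of Lemma 2

Let $\Sigma_k=\mathbb Eh_kh_k^\top$. Replace the $d$ summands of $a_k$, one at a time, by Gaussians with the same covariance. In each replacement the Taylor terms of order at most two agree, and by (15) the remainder is at most $r^{C'}Bd^{-3/2}$. Thus

$$\big|\mathbb Ef(a_k)-\mathbb Ef(\Sigma_{k-1}^{1/2}g)\big|\le r^{C'}Bd^{-1/2}. \tag{17}$$

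We also use the Gaussian interpolation formula. It says that the derivative of $\Sigma\mapsto\mathbb E_{N(0,\Sigma)}f$ in a direction $H$ is $\frac12\mathbb E\langle H,\nabla^2f\rangle$.

Let $\Gamma(\Sigma)=\mathbb E_{z\sim N(0,\Sigma)}\,\sigma(z)\sigma(z)^\top$. Then $\Gamma(I)=I$, and the second derivative of $\Gamma$ is at most $r^{C'}$. The first derivative at $I$ multiplies off-diagonal entries by $c^2$. It multiplies diagonal entries by the scalar $\mathbb E\,g_1\sigma(g_1)\sigma'(g_1)$. By (2), it does not increase the Frobenius norm.

By (17), $\Sigma_k$ is within $r^{C'}d^{-1/2}$ of $\Gamma(W_k\Sigma_{k-1}W_k^\top)$. Since $W_k$ is orthogonal, $\varepsilon_k=\|\Sigma_k-I\|_F$ satisfies

$$\varepsilon_0=0,\qquad \varepsilon_k\le\varepsilon_{k-1}+r^{C'}\big(\varepsilon_{k-1}^2+d^{-1/2}\big).$$

Induction gives $\varepsilon_k\le2kr^{C'}d^{-1/2}$, because this bound implies $\varepsilon_k^2\le d^{-1/2}$.

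The claim for $a_k$ follows from (17) by interpolating between $\Sigma_{k-1}$ and $I$. The claim for $\zeta_k$ follows because $\|a_k-\zeta_k\|_{L^2}=O^*(d^{-1/2})$. ∎

### B.3 Proof of Lemma 3

In this proof the exponents written $C'$ do not depend on $\lambda$, on $k$, or on the constant $C_1$ introduced below. We choose $C_1$ first, then $\lambda$, and finally the constant $C$ that bounds $d$ from below.

**Forward pass.** We claim that for $1\le|J|\le3$ and $p=6/|J|$,

$$\|\partial_Ja_k\|_{L^p},\ \|\partial_J\zeta_k\|_{L^p}\le w_k(J),\qquad \|\partial_Jh_k\|_{L^p}\le r^{C'}w_k(J). \tag{18}$$

The derivatives of $a_1$ and $\zeta_1$ vanish. Suppose the bound holds for $a_k$. Indices equal to $k$ do not affect $w_k$, so $\|\partial_J(W_ka_k)\|_{L^p}\le r^{C'}w_k(J)$.

By the chain rule, $\partial_Jh_k$ is a sum over partitions of $J$. Each term is a bounded derivative of $\sigma$ applied to the vectors $\partial_{J_i}(W_ka_k)$, one for each part $J_i$. Hölder's inequality with exponents $6/|J_i|$ and the first part of (10) give the bound for $h_k$.

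By (15) and the second part of (10), the derivatives of $a_{k+1}$ and $\zeta_{k+1}$ have norm at most $r^{C'}w_{k+1}(J)/\lambda$. This closes the induction when $\lambda$ is a large enough power of $r$.

**Backward pass.** We show by downward induction on $k$ that, for $|J|\le3$ and $|J|+m\le6$,

$$\big\|\partial_J\nabla_x^m(\Theta_k(x)-x)\big\|\le r^{C_1}d^{-1}\,w_{k+1}(J)\,(1+\|x\|)^6. \tag{19}$$

This is trivial for $k=L$. Assume it for some $k\ge1$.

In (6), $\Theta_k$ is evaluated only on the cube $\|x\|_\infty\le\|\sigma\|_\infty$. By (10), the right side of (19) is at most $w_k(J)$ on this cube once $\lambda$ is large enough. The chain rule, (18), (10) and Hölder's inequality then give, for the same range of $J$ and $m$,

$$\|\partial_J\nabla^mR_k(z)\|\le r^{C'}w_k(J)(1+\|z\|)^3. \tag{20}$$

The derivatives $\partial_{J_0}\nabla^{m_0}\Theta_k$ that occur here have $|J_0|\le|J|$ and $|J_0|+m_0\le|J|+m$, so (19) covers them.

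Next,

$$T_k=\mathbb E\big[\nabla\Theta_k(\sigma(W_k\zeta_k))\,\mathrm{diag}\,\sigma'(W_k\zeta_k)\big]\,W_k.$$

By (19), replacing $\nabla\Theta_k$ by $I$ changes this matrix and its first two $W_k$-derivatives by $O^*(1/d)$. The vector $\zeta_k$ does not involve $W_k$. So we may apply Lemma 2 to the entries of $\mathrm{diag}\,\sigma'(W_kz)\,W_k$ and of its first two $W_k$-derivatives. The Gaussian mean of this matrix is $cW_k$ for every orthogonal $W_k$. Therefore

$$T_k-cW_k=O^*(d^{-1/2}),\quad\text{together with its first two }W_k\text{-derivatives}. \tag{21}$$

In particular $\|T_k^{-1}\|\le2/c$. By (20) and (10), $\|\partial_JT_k^{-1}\|\le r^{C'}w_k(J)$.

Since $\sigma$ and $\Theta_k$ are odd and $\zeta_k$ is symmetric, $R_k$ and $\Theta_{k-1}$ are odd. So $E(z)=R_k(z)-T_kz$ vanishes at $0$ together with its first two derivatives. This holds for every $W$, hence also for $\partial_JE$. Now

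$$\nabla_x^m(\Theta_{k-1}(x)-x)=d^{(1-m)/2}\,T_k^{-1}(\nabla^mE)(x/\sqrt d).$$

For $m\ge3$ the prefactor is at most $1/d$. For $m<3$, Taylor's theorem bounds $\partial_J\nabla^mE(x/\sqrt d)$ by $(\|x\|/\sqrt d)^{3-m}$ times the supremum of $\|\partial_J\nabla^3R_k\|$ on the segment from $0$ to $x/\sqrt d$. This again yields a factor $1/d$.

In both cases, (20) and the product rule give the bound $r^{C'}d^{-1}w_k(J)(1+\|x\|)^6$. Taking $C_1$ to be this $C'$ proves (19) for $k-1$.

**Conclusion.** The bounds on $\Theta_k(h_k)-h_k$ in (a) follow from (18) and (19). The bounds on $S_k-W_k^\top$ follow from (21) when $\ell=k$. When $\ell>k$, they follow from $\|\partial_JS_k\|\le r^{C'}w_k(J)\le r^{C'}\lambda^4/d$.

For (b), the bounds (18) and (19) give $\|\partial_J[\Theta_k(h_k)]\|_{L^2}=O^*(w_k(J))$. By (a), $\|S_i\|\le1+1/L$ for every $i$. Expanding $\partial_J\chi_k$ by the product rule gives at most $(L+1)^3$ terms. Each has at most three differentiated factors, and the norms of the undifferentiated $S_i$ multiply to at most $e$. Since $w_i\le w_k$ for $i\le k$, the bound follows from (10). ∎

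### B.4 Proof of Lemma 4

By Lemma 3(a) and telescoping, $A^*=V^*W_L^*\cdots W_1^*+O^*(d^{-1/2})$. In the same way, $\chi_\ell=W_1^\top\cdots W_\ell^\top h_\ell+O^*(d^{-1/2})$ in $L^2$, together with two derivatives in $W_\ell$. The earlier layers agree with the teacher, so $a_\ell=a_\ell^*$. In the same sense, therefore,

$$\rho_\ell=Q\big[W_\ell^\top\sigma(W_\ell a_\ell^*)-W_\ell^{*\top}\sigma(W_\ell^*a_\ell^*)\big]+O^*(d^{-1/2}),$$

where $Q=V^*W_L^*\cdots W_\ell^*$ is orthogonal.

Apply Lemma 2 to half the squared norm of the bracket, and to its first two $W_\ell$-derivatives. This replaces $a_\ell^*$ by $g$ at a cost of $O^*(d^{-1/2})$. Let $O=W_\ell W_\ell^{*\top}$. The coordinates $(W_\ell g)_i$ and $(W_\ell^*g)_j$ have correlation $O_{ij}$, so

$$\tfrac12\mathbb E\big\|W_\ell^\top\sigma(W_\ell g)-W_\ell^{*\top}\sigma(W_\ell^*g)\big\|^2=r-\mathbb E\,\sigma(W_\ell g)^\top O\,\sigma(W_\ell^*g)=\Phi(O).\qquad∎$$

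### B.5 Proof of Lemma 5

Both components of $\mathrm O(r)$ meet $\mathcal P$, so $\Delta\le\pi\sqrt r$.

**Near $\mathcal P$.** The diagonal entries of $e^{sK}$ are $1-\frac{s^2}2\sum_jK_{ij}^2+O(s^3)$, and the others are $O(s)$. Hence for $P\in\mathcal P$,

$$\Phi(e^{sK}P)=\tfrac12\psi'(1)\|K\|_F^2\,s^2+O(s^3).$$

The third derivatives of $\Phi$ are at most $r^{C'}$. So there is $\Delta_\circ=r^{-C'}\le1$ such that $\Phi\ge\psi'(1)\Delta^2/4$ and $\|\nabla\Phi\|\ge\psi'(1)\Delta/2$ whenever $\Delta\le\Delta_\circ$.

**Choosing an entry.** Now let $\Delta>\Delta_\circ$ and put $\alpha=\Delta_\circ^2/(5r)$. Call a row *settled* if it has an entry whose square exceeds $1-\alpha$.

If all rows were settled, these entries would lie in distinct columns. Some $P\in\mathcal P$ would then satisfy $\|O-P\|_F^2\le2r\alpha$, giving $\Delta\le\frac\pi2\sqrt{2r\alpha}\le\Delta_\circ$. So some row is unsettled.

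Every row satisfies $\sum_j\psi(O_{ij})\le\psi(1)\max_jO_{ij}^2$. Thus $\Phi(O)\ge\psi(1)\alpha$, which proves the first claim.

Let $t=O_{ab}$ have the largest absolute value among the entries of unsettled rows. Then $1/r\le t^2\le1-\alpha$. It is also largest in its column. Indeed, a larger entry would lie in a settled row and have square above $\alpha$. Its square would then exceed $1-\alpha$, which forces $t^2<\alpha<1/r$.

**The test direction.** Let $p=O^\top e_a$, $q=Oe_b$ and $K=e_aq^\top-qe_a^\top$. Then $\|K\|_F^2=2(1-t^2)$, and direct multiplication gives

$$Z:=KO=e_ae_b^\top-qp^\top,\qquad K^2O+tZ=2t\,e_ae_b^\top-e_ap^\top-qe_b^\top.$$

For even $m\ge4$, let $u_m(s)=\sum_{i,j}(e^{sK}O)_{ij}^m$ and $X_m=\sum_{j\ne b}p_j^m+\sum_{i\ne a}q_i^m$. The second identity yields

$$u_m''(0)+t\,u_m'(0)=m(m-1)\sum_{i,j}O_{ij}^{m-2}Z_{ij}^2-mX_m.$$

All terms of the sum are nonnegative, and we keep only row $a$ and column $b$. There $Z_{ab}=1-t^2$, $Z_{aj}=-tp_j$ for $j\ne b$, and $Z_{ib}=-tq_i$ for $i\ne a$. The maximality of $|t|$ gives $X_m\le2t^{m-2}(1-t^2)$. Hence

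$$\begin{aligned}u_m''(0)+t\,u_m'(0)&\ge m(m-1)\big[t^{m-2}(1-t^2)^2+t^2X_m\big]-mX_m\\&\ge m(m-1)t^{m-2}(1-t^2)^2-m(1-t^2)X_m\\&\ge m(m-3)\,t^{m-2}(1-t^2)^2.\end{aligned}$$

Multiply by $b_m$ and sum over $m$. For a fixed $m$ with $b_m>0$, we obtain

$$-\nabla^2\Phi[Z,Z]-t\langle\nabla\Phi,Z\rangle\ge4b_m\,r^{1-m/2}\alpha^2.$$

Since $\|Z\|_F^2\le2$, one of $\|\nabla\Phi\|$ and $-\lambda_{\min}(\nabla^2\Phi)$ is at least $b_mr^{1-m/2}\alpha^2$. Together with $\Delta\le\pi\sqrt r$, this proves the lemma. ∎

### B.6 Proof of Lemma 6

**Selecting a layer.** Choose $P_1,\dots,P_L$ in order, so that $P_kW_k^*P_{k-1}^\top$ is as close as possible to $W_k$. By Lemma 1 we may take this relabeling as the teacher. Put $\Delta_0=\|A-A^*\|_F$, and for $k\ge1$ put

$$\Delta_k=\mathrm{dist}(W_k,W_k^*)=\mathrm{dist}(W_kW_k^{*\top},\mathcal P)\le\pi\sqrt r.$$

Let $\ell\in\{0,\dots,L\}$ maximize $d^{-\ell/2}\Delta_\ell$. Then

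$$\Delta_j\le d^{(j-\ell)/2}\Delta_\ell\quad\text{for all }j. \tag{22}$$

Let $\omega=\lambda^4/(c^2\sqrt d)=O^*(d^{-1/2})$. Definition (9) gives, for all $j$ and $k$,

$$d^{(j-k)/2}w_k(j)\le d^{(j-k)/2}w_k(j,j)\le(c^2\omega)^{|j-k|}. \tag{23}$$

Each $\rho_k$ vanishes at the teacher. Integrate (11) along the geodesic from the teacher to $\theta$, and use (22) and (23). This gives

$$\|\rho_k\|_{L^2}=O^*\Big(\sum_jw_k(j)\Delta_j\Big)=O^*\big(d^{(k-\ell)/2}\Delta_\ell\big). \tag{24}$$

**The other terms.** Write $f_k=\frac12\|\rho_k\|_{L^2}^2$. Then

$$\partial_\ell f_k=\mathbb E\langle\rho_k,\partial_\ell\rho_k\rangle,\qquad \partial_\ell^2f_k=\mathbb E\langle\rho_k,\partial_\ell^2\rho_k\rangle+\|\partial_\ell\rho_k\|_{L^2}^2.$$

Note that $D^{\ell-k}\le c^{-2|\ell-k|}d^{\ell-k}$. By (11), (23) and (24),

$$D^{\ell-k}\partial_\ell f_k=O^*(\omega^{|\ell-k|}\Delta_\ell),\qquad D^{\ell-k}\partial_\ell^2f_k=O^*(\omega^{|\ell-k|}).$$

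Summed over $k\ne\ell$, these are $O^*(d^{-1/2}\Delta_\ell)$ and $O^*(d^{-1/2})$, respectively.

**The selected term.** Let $\theta'$ agree with $\theta$ in layer $\ell$ and with the teacher in all other layers. By (22) and (23),

$$\sum_{j\ne\ell}w_\ell(j)\Delta_j=O^*(d^{-1/2}\Delta_\ell).$$

Appending indices equal to $\ell$ does not change $w_\ell$. So by (10) and (11), moving from $\theta$ to $\theta'$ changes each of $\rho_\ell$, $\partial_\ell f_\ell$ and $\partial_\ell^2f_\ell$ by $O^*(d^{-1/2}\Delta_\ell)$. By (24), it changes $f_\ell$ by $O^*(d^{-1/2}\Delta_\ell^2)$.

Let $\Phi_\ell=\Phi(W_\ell W_\ell^{*\top})$ if $\ell\ge1$, and let $\Phi_0=\frac12\|A-A^*\|_F^2$. Consider the slice on which only layer $\ell$ differs from the teacher. On this slice, $f_\ell-\Phi_\ell$ has second derivatives $O^*(d^{-1/2})$. For $\ell\ge1$ this is Lemma 4. For $\ell=0$ it follows from $\mathbb E\chi_0^*\chi_0^{*\top}=I+O^*(1/d)$.

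The difference $f_\ell-\Phi_\ell$ and its gradient vanish at the teacher. So at $\theta'$ its gradient is $O^*(d^{-1/2}\Delta_\ell)$ and its value is $O^*(d^{-1/2}\Delta_\ell^2)$.

**Conclusion.** Since $1-1/d\le\gamma_\ell\le1$, we have shown that at $\theta$, uniformly over unit directions,

$$\begin{aligned}D^\ell F&\ge\Phi_\ell-O^*(d^{-1/2}\Delta_\ell^2),\\ D^\ell\partial_\ell F&=\partial_\ell\Phi_\ell+O^*(d^{-1/2}\Delta_\ell),\\ D^\ell\partial_\ell^2F&=\partial_\ell^2\Phi_\ell+O^*(d^{-1/2}).\end{aligned}$$

Apply Lemma 5 if $\ell\ge1$. If $\ell=0$, use $\Phi_0=\Delta_0^2/2$ and $\|\nabla\Phi_0\|=\Delta_0$. Since $D\le d$, we get $F\ge\frac\kappa2d^{-\ell}\Delta_\ell^2$. We also get that either $\|\nabla F\|\ge\frac\kappa2d^{-\ell}\Delta_\ell$, or $\ell\ge1$ and $\partial_\ell^2F\le-\frac\kappa2d^{-\ell}$ along some unit direction.

Finally, (22) gives $\mathrm{dist}(\theta,\mathcal T)\le(L+1)d^{(L-\ell)/2}\Delta_\ell$. The lemma follows because $d\ge2(L+1)^2/\kappa$. ∎

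### B.7 Proof of Lemma 7

On $\mathcal B$ we have $\|V\|_F\le10r$. By Lemma 3(b), the map $(A,W)\mapsto(V,W)$ has derivatives of order at most three bounded by $d^{C'L}$ there. So it suffices to prove the bound $\tau d^{-C'L}$ in the coordinates $(V,W)$, on the set $\|V\|_F\le10r$.

For every node $v$, tree-like or not, the chain rule bounds $\xi_v$ and its derivatives of order at most four by

$$d^{C'L}\Big(1+\sum_{w\in N^L(v)}\|x_w\|\Big)^4. \tag{25}$$

**Bias.** We have $\mathbb E\widehat F=\frac1n\sum_v\frac1{2D^L}\sum_{v'}\mathbb E\langle\xi_v,\xi_{v'}\rangle$. Each inner sum has at most $d^{2L}$ nonzero terms. By (25), it and its first three derivatives are at most $d^{C'L}$. By Lemma 1, the summand for a tree-like $v$ equals $F$. So $\mathbb E\widehat F-F$ and its first three derivatives are at most $d^{(C'-C)L}$.

**Sampling error.** Since $n\ge d^{3L}$, there are at most $n^{C'}$ derivatives of order at most three along basis directions. Apply any one of them to the loss of a single example. By (25), the result is bounded by $H$ and is $H$-Lipschitz in the parameters, for a random variable with $\mathbb EH^2\le n^{C'}$. The parameters range over a subset of $\mathbb R^{(L+1)r^2}$ of diameter $O^*(1)$.

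For such a Lipschitz class, the expected uniform deviation of an average of $M$ samples is at most $\|H\|_{L^2}/\sqrt M$ times a polynomial in the dimension and the diameter [van der Vaart, 1998, Example 19.7 and Corollary 19.35]. Sum over the derivatives and apply Markov's inequality. With probability $1-\delta$, all deviations are at most $n^{C'}/(\delta\sqrt M)\le n^{C'-C/2}$.

Since $\tau\ge d^{-12L}$, both errors are small enough when $C$ is large. ∎

## C Proof from Section 4

*Proof of Theorem 2.* Work on the event of Lemma 7, and evaluate (8) at $A=\widehat A(W)$. By (13) and Lemma 3, $\|\rho_0\|_{L^2}^2=O^*(d^{-2})$. The terms $k\ge2$ also sum to $O^*(d^{-2})$. Lemma 4 with $\ell=1$, together with (13), handles the term $k=1$. So, uniformly in $U$,

$$D\,\overline F(U,\dots,U)=\Phi(UU^{*\top})+O^*(d^{-1/2}). \tag{26}$$

For $P\in\mathcal P$, consider the closed ball of radius $1/2$ around $PU^*$. These $2^rr!$ balls are disjoint. The function $\Phi(UU^{*\top})$ vanishes at each center, and by Lemma 5 it is at least $\kappa/4$ on each boundary. By (26), $\overline F(U,\dots,U)$ attains its minimum over the ball at an interior point $U_P$. Together with its optimal head, $U_P$ is a local minimum of the shared loss.

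Suppose its loss is zero. By part 1 of Theorem 1, it is then a relabeling of the teacher. The first layer gives $U_P=PU^*$. The second gives $U_P=P_2U^*P^\top$ for some $P_2\in\mathcal P$. Hence

$$U^*PU^{*\top}=P^\top P_2.$$

For fixed $P$ and $P_2$, the set of $U^*$ solving this equation is either empty or a coset of the centralizer of $P$. That closed subgroup has positive Haar measure only if it contains $\mathrm{SO}(r)$. For $r\ge3$, this happens only when $P=\pm I$.

So, for $U^*$ outside a finite union of null sets, each of the $2^rr!-2$ local minima with $P\ne\pm I$ has positive loss. ∎
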